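\documentclass[12pt,english,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\def\emptyset{\varnothing}
\def\F{\mathbb{F}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\Stab}{Stab}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Group laws, entropy vectors and inequalities violated by finite $p$-groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Chan and Yeung, the entropy vectors of finite groups generate the closure of the entropy region for any number of variables. In this paper we show that no proper variety of groups has this property. For each $\ell\geq 2$ we construct an explicit linear inequality, in at most $(40\ell)^{3^\ell}$ variables, which holds in every finite group satisfying a non-trivial law of length at most $\ell$. For every prime $p$, the same inequality fails in a $p$-group of derived length at most $\ell$. Thus, if the number of variables may grow, $p$-groups give new entropy vectors beyond every bound on the nilpotency class, the derived length or the exponent. We also obtain, for each law, a solvable network which group codes over groups satisfying that law cannot solve, even asymptotically.
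\end{abstract}

\section{Introduction}

The capacity of a network with several sources and several sinks is governed by the joint entropies which its messages can have. Linear codes realize only some of these joint entropies, and they do not always achieve capacity \cite{DFZ05}. Codes built from non-Abelian groups are the natural candidates to replace them, and one would like to know how complicated these groups have to be.

Let $\mathcal N=\{1,\dots,n\}$. The entropy vector of $n$ random variables with finite ranges lists the joint entropies $H(S)$ of the subfamilies $S\subseteq\mathcal N$. These vectors form the entropy region $\Gamma_n^*$, whose closure $\overline{\Gamma_n^*}$ is a convex cone. Now let $G_1,\dots,G_n$ be subgroups of a finite group $G$, and write $G_S=\bigcap_{i\in S}G_i$, with $G_\emptyset=G$. If $g$ is a uniformly random element of $G$, then the cosets $gG_1,\dots,gG_n$ have the entropy vector
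\[
h(S)=\log|G:G_S|.
\]
We call $h$ an entropy vector of $G$. A linear inequality holds in $G$ if all entropy vectors of $G$ satisfy it.

\begin{Def}
For a class $\mathcal C$ of finite groups, let $\overline\gamma_n(\mathcal C)$ be the closed convex cone generated by the entropy vectors, in $n$ variables, of the groups in $\mathcal C$. We call $\mathcal C$ {\bf sufficient} if $\overline\gamma_n(\mathcal C)=\overline{\Gamma_n^*}$ for all $n$.
\end{Def}

Chan and Yeung \cite{Chan-Yeung} proved that the class of all finite groups is sufficient. The Abelian groups are not sufficient, because they satisfy the Ingleton inequality
\[
I(X;B)\leq I(X;B\mid C)+I(X;B\mid D)+I(C;D),
\]
which can fail for random variables. Chan and Grant \cite{Chan-Grant} deduced that Abelian group codes do not achieve the capacity of every network.

Paajanen \cite{Paajanen} showed, by means of the Lazard correspondence, that a $p$-group of nilpotency class less than $p$ has only the entropy vectors of Abelian groups. That paper points to larger nilpotency classes, soluble groups and simple groups as the places to look for new vectors. Violations of the Ingleton inequality are known in $\mathrm{PGL}_2(p)$ for $p\geq5$ by Mao and Hassibi \cite{Mao-Hassibi}, in soluble groups by Boston and Nan \cite{Boston}, and in supersoluble groups by Craven \cite{Craven}, who also proved that metacyclic groups satisfy it. Recently Khazaei \cite{Khazaei} found a $2$-group of class two with an entropy vector in sixteen variables that lies outside the Abelian cone.

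All of these results compare a class of groups with the Abelian groups. Once a class violates the inequalities of Abelian groups, they do not tell us whether it is already sufficient. For example, they leave open whether the metabelian groups are sufficient, and whether $p$-groups stop giving new vectors at some nilpotency class. We answer these questions, and the same questions for every class of groups that satisfies a law. Our results are the following.

\begin{enumerate}
\item For every $\ell\geq2$ there is a linear inequality in at most $(40\ell)^{3^\ell}$ variables which holds in all finite groups satisfying a non-trivial law of length at most $\ell$. For every prime $p$ it fails in a $p$-group of derived length at most $\ell$ (Theorem \ref{main}).
\item The finite groups in a variety are sufficient if and only if it is the variety of all groups (Corollary \ref{variety}).
\item For every prime $p$ and every bound on the nilpotency class, derived length or exponent, some $p$-group has an entropy vector outside the cone of all finite groups obeying that bound. The number of variables depends on the bound (Corollary \ref{hierarchy}).
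\item For every non-trivial law there is a solvable network which cannot be solved, even asymptotically, by group codes over groups satisfying that law (Corollary \ref{network}).
\end{enumerate}

We do not decide whether the class of all $p$-groups, or of all soluble groups, is sufficient.

The proof connects two known ideas. The first is the family of linear rank inequalities attached to binary trees by Dougherty, Freiling and Zeger \cite[Theorem 3]{DFZ09}, which extends the common information argument of \cite{HRSV}. The second is Ab\'ert's proof \cite{Abert} that a permutation group satisfies no law if the pointwise stabilizer of each finite set fixes no further point. The link is Proposition \ref{orbits}. It says that if a group strongly violates many independent tree inequalities sharing one variable, then all its subgroups of moderate index have large orbits on the values of that variable. This is enough for an entropy version of Ab\'ert's argument.

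\section{Groups satisfying a law}

We first fix the terminology.

\begin{Def}
A {\bf law} of a group $G$ is a non-empty reduced word $w$ in letters $a_1^{\pm1},\dots,a_m^{\pm1}$ such that $w(g_1,\dots,g_m)=1$ for all $g_1,\dots,g_m\in G$. Its {\bf length} is the number of its letters, counted with repetition. A {\bf variety} is the class of all groups satisfying a given set of laws, and it is {\bf proper} if this set is not empty.
\end{Def}

We name the elements of $\mathcal N$ by letters $X,B,Y,\dots$ and call them variables. The corresponding subgroups are $G_X,G_B,G_Y,\dots$. For a function $h$ on sets of variables we write
\[
h(S\mid T)=h(S\cup T)-h(T),\qquad I_h(S;S'\mid T)=h(S\mid T)-h(S\mid S'\cup T).
\]
If $h$ is an entropy vector of $G$, then the formula for the size of a product of two subgroups gives
\begin{equation}\label{factor}
I_h(Y';Y''\mid Y)=\log\frac{|G_Y|}{|(G_Y\cap G_{Y'})(G_Y\cap G_{Y''})|}.
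\end{equation}
We keep $H$ and $I$ for the entropy and mutual information of random variables. This distinction matters, since we shall also use non-uniform random elements of $G$.

\begin{Def}
An {\bf Ingleton tree} $\tau$ is a finite rooted tree with $q\geq2$ leaves, in which each inner vertex $v$ has exactly two children $v',v''$, and each leaf is marked $X$ or $B$. Each of the $q-1$ inner vertices $v$ carries a variable $Y_v$ of its own. For a leaf $v$, we let $Y_v$ be its mark. We put
\[
\Delta_\tau(h)=h(Y_{\mathrm{root}})+\sum_{v\ \mathrm{inner}}I_h(Y_{v'};Y_{v''}\mid Y_v).
\]
\end{Def}

The next proposition comes from the proof of \cite[Theorem 3]{DFZ09}. We repeat the argument because we need the coefficient $q$.

\begin{prop}\label{tree}
Let $\tau$ be an Ingleton tree with $q$ leaves. Let $X$, $B$ and the $Y_v$ be jointly distributed random variables, and let $W$ be a function of $B$. Then
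\[
H(W)\leq\Delta_\tau(H)+q\,H(W\mid X).
\]
\end{prop}

\begin{proof}
For an inner vertex $v$ we have
\begin{align*}
H(W\mid Y_v)&\leq H(W\mid Y_{v'})+I(Y_{v'};W\mid Y_v)\\
&\leq H(W\mid Y_{v'})+I(Y_{v'};Y_{v''},W\mid Y_v)\\
&\leq H(W\mid Y_{v'})+H(W\mid Y_{v''})+I(Y_{v'};Y_{v''}\mid Y_v).
\end{align*}
Start from $H(W)\leq H(Y_{\mathrm{root}})+H(W\mid Y_{\mathrm{root}})$ and apply this at every inner vertex. Each leaf then contributes either $H(W\mid X)$ or $H(W\mid B)=0$.
\end{proof}

\begin{ex}\label{abelian}
Let $G$ be Abelian, let $g\in G$ be uniform, and take $W=gG_XG_B$. Then $H(W\mid X)=0$ and $H(W)=I_h(X;B)$, so
\begin{equation}\label{treeineq}
I_h(X;B)\leq\Delta_\tau(h).
\end{equation}
Suppose that the root has children $C$ and $D$, each with two leaves $X$ and $B$ as its children, and that the root variable is constant. Then \eqref{treeineq} is the Ingleton inequality.
\end{ex}

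For non-Abelian groups we shall use many copies of a tree at once.

\begin{Def}
Let $\tau$ be an Ingleton tree with $q$ leaves and let $k\geq1$. Take $k$ copies of the variables of $\tau$, which share $X$ and are otherwise disjoint. Write $B_i$ for the $i$th copy of $B$, and $\Delta_i$ for the $i$th copy of $\Delta_\tau$. We define
\begin{align*}
\Theta(h)&=\sum_{i=1}^k h(B_i\mid X)-h(B_1,\dots,B_k\mid X),\\
\Lambda_{\tau,k}(h)&=\frac1k\sum_{i=1}^k\bigl(h(X\mid B_i)+\Delta_i(h)\bigr)+\frac qk\,\Theta(h).
\end{align*}
\end{Def}

Thus $\Lambda_{\tau,k}$ is a linear form involving $X$ and $kq$ further variables, and it is non-negative on entropy vectors. In an Abelian group it is at least $h(X)$, by \eqref{treeineq}. The following proposition shows what a smaller value means for an arbitrary group.

\begin{prop}\label{orbits}
Let $h$ be an entropy vector of a finite group $G$ on the variables of $\Lambda_{\tau,k}$, and let $G$ act on the set $\Omega=G/G_X$ of left cosets. Let $K$ be any subgroup of $G$. Let $x$ be a random point of $\Omega$ with any distribution, and put $\delta=\log|\Omega|-H(x)$. Then
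\[
\Ex\log\frac{|\Omega|}{|Kx|}\leq q\delta+\Lambda_{\tau,k}(h)+\frac qk\log|G:K|.
\]
\end{prop}

\begin{proof}
Multiplying $x$ by an independent uniform element of $K$ leaves the left-hand side unchanged and does not increase $\delta$. So we may assume that the distribution of $x$ is $K$-invariant. Given $x$, choose $g$ uniformly from the coset $x$. Then $H(g)=\log|G|-\delta$, and the distribution of $g$ is invariant under left multiplication by $K$. We realize each variable $Y$ as the random coset $gG_Y$, so that $X=x$.

We first compare the entropies $H$ of these cosets with $h$. For all sets $S,T$ of variables,
\begin{equation}\label{compare}
h(S\mid T)-\delta\leq H(S\mid T)\leq h(S\mid T),
\end{equation}
with equality on the right if $X\in T$. The upper bound holds because a coset of $G_T$ contains $|G_T:G_{S\cup T}|$ cosets of $G_{S\cup T}$. If $X\in T$, then $g$ is uniform on $gG_T$ once this coset is given, so we have equality. For the lower bound, $H(g)\leq H(S\cup T)+\log|G_{S\cup T}|$ gives $H(S\cup T)\geq h(S\cup T)-\delta$, while $H(T)\leq h(T)$.

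By \eqref{compare}, passing from $h$ to $H$ increases a conditional mutual information by at most $\delta$, and it does not increase the entropy of a root variable. Hence
\begin{equation}\label{transfer}
\Delta_i(H)\leq\Delta_i(h)+(q-1)\delta,\qquad \Theta(H)=\Theta(h).
\end{equation}

Let $O=KgG_X$ and $W_i=KgG_{B_i}$. These double cosets record the $K$-orbits of $X$ and of $B_i$. Given $O$, the point $X$ is uniform on its orbit, so $\Ex\log|Kx|=H(X)-H(O)$. Thus the left-hand side of the proposition equals $\delta+H(O)$.

Left multiplication by $K$ preserves the distribution of $g$ and fixes $O$ and $W_i$. Therefore, given $O$ and $W_i$, the coset $B_i$ is uniform on the orbit recorded by $W_i$. This shows that $I(O;B_i\mid W_i)=0$, and so
\[
H(O)=H(O\mid B_i)+I(O;B_i)\leq H(X\mid B_i)+H(W_i).
\]
We apply Proposition \ref{tree} to $W_i$, and then \eqref{compare} and \eqref{transfer}, to get
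\begin{equation}\label{onecopy}
\delta+H(O)\leq q\delta+h(X\mid B_i)+\Delta_i(h)+q\,H(W_i\mid X).
\end{equation}

It remains to bound the last term on average. As $W_i$ is a function of $B_i$,
\begin{align*}
\sum_i H(B_i\mid X)&=\sum_i H(W_i\mid X)+\sum_i H(B_i\mid W_i,X),\\
H(B_1,\dots,B_k\mid X)&\leq H(W_1,\dots,W_k)+\sum_i H(B_i\mid W_i,X).
\end{align*}
All the $W_i$ are functions of the single coset $Kg$, so their joint entropy is at most $\log|G:K|$. Subtracting, and using $\Theta(H)=\Theta(h)$, we find
\[
\sum_i H(W_i\mid X)\leq\Theta(h)+\log|G:K|.
\]
Averaging \eqref{onecopy} over $i$ now gives the result.
\end{proof}

We can now attach an inequality to the laws of each length.

\begin{theo}\label{law}
Let $\ell\geq2$, and let $\tau_1,\dots,\tau_{\ell-1}$ be Ingleton trees with $q_1,\dots,q_{\ell-1}$ leaves. Put
\[
Q=q_1\cdots q_{\ell-1},\qquad k=\ell^2Q,\qquad M_t=q_{t+1}\cdots q_{\ell-1},
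\]
where $M_{\ell-1}=1$. Take the forms $\Lambda_t=\Lambda_{\tau_t,k}$ on sets of variables which share only $X$. Then the inequality
\begin{equation}\label{lawineq}
h(X)\leq2\sum_{t=1}^{\ell-1}M_t\,\Lambda_t(h)
\end{equation}
holds in every finite group that satisfies a law of length at most $\ell$.
\end{theo}

\begin{proof}
Let $w$ be a law of $G$ of length $\ell'\leq\ell$. By repeating its rightmost letter, we extend $w$ on the right to a reduced word $s_\ell\cdots s_2s_1$ of length $\ell$. Choose $g_1,\dots,g_m\in G$ uniformly and independently, and let $z_t\in G$ be the value of the letter $s_t$ under the substitution $a_j\mapsto g_j$. Fix a point $x_0$ of $\Omega=G/G_X$, and for $1\leq t\leq\ell$ put
\[
x_t=z_tx_{t-1},\qquad \delta_t=\log|\Omega|-H(x_t\mid x_0,\dots,x_{t-1}).
\]
The point $x_1$ is uniform, so $\delta_1=0$. Since $w$ is a law, $x_\ell=x_{\ell-\ell'}$, and so $\delta_\ell=\log|\Omega|=h(X)$. We claim that
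\begin{equation}\label{step}
\delta_{t+1}\leq q_t\delta_t+\Lambda_t(h)+\frac{q_t\,t}{k}\,h(X)\qquad(1\leq t\leq\ell-1).
\end{equation}

Condition on the values of $x_0,\dots,x_t$. This imposes the conditions $z_ux_{u-1}=x_u$ for $u\leq t$, each of which involves only one of the $g_j$. The conditions involving the same generator as $s_{t+1}$ prescribe the action of $z_{t+1}$ on the set
\[
A=\{x_{u-1}:u\leq t,\ s_u=s_{t+1}\}\cup\{x_u:u\leq t,\ s_u=s_{t+1}^{-1}\}.
\]
Hence $z_{t+1}$ is uniform on a left coset of the pointwise stabilizer $K$ of $A$, and $x_{t+1}$ is uniform on a set of size $|Kx_t|$. Averaging over $x_0,\dots,x_t$, we obtain
\[
\delta_{t+1}=\Ex\log\frac{|\Omega|}{|Kx_t|}.
\]
The word is reduced, so $s_t\neq s_{t+1}^{-1}$. Therefore $A$ and $K$ are determined by $x_0,\dots,x_{t-1}$ alone. Moreover $|A|\leq t$, so $\log|G:K|\leq t\,h(X)$. For each value of $(x_0,\dots,x_{t-1})$ we apply Proposition \ref{orbits} to the tree $\tau_t$, the subgroup $K$ and the conditional distribution of $x_t$. The resulting numbers $\delta$ have average $\delta_t$, and \eqref{step} follows.

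Finally we iterate \eqref{step}. Since $M_tq_t\leq Q$, this gives
\[
h(X)=\delta_\ell\leq\sum_{t=1}^{\ell-1}M_t\Lambda_t(h)+\frac Qk\cdot\frac{\ell(\ell-1)}2\,h(X)
\leq\sum_{t=1}^{\ell-1}M_t\Lambda_t(h)+\frac12h(X),
\]
which is \eqref{lawineq}.
\end{proof}

\section{$p$-groups}

We now choose the trees so that \eqref{lawineq} fails in a $p$-group. The groups we use are iterated wreath products of elementary Abelian groups.

\begin{Def}
Let $V_1,\dots,V_\ell$ be finite-dimensional vector spaces over $\F_p$, regarded as subspaces of $\Omega=V_1\oplus\dots\oplus V_\ell$. The {\bf triangular group} $P=P(V_1,\dots,V_\ell)$ consists of the permutations
\[
(x_1,\dots,x_\ell)\longmapsto\bigl(x_1+f_1,\ x_2+f_2(x_1),\ \dots,\ x_\ell+f_\ell(x_1,\dots,x_{\ell-1})\bigr)
\]
of $\Omega$, where $f_1\in V_1$ and each other $f_t$ is an arbitrary function with values in $V_t$.
\end{Def}

The kernels of the actions of $P$ on the first $t$ coordinates, for $0\leq t\leq\ell$, form a normal series with $\ell$ elementary Abelian factors. So $P$ is a $p$-group of derived length at most $\ell$, and its exponent divides $p^\ell$.

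We write $V_{\leq t}=V_1\oplus\dots\oplus V_t$ and $V_{>t}=V_{t+1}\oplus\dots\oplus V_\ell$. For a subspace $L$ of $\Omega$, let $\Stab(L)$ be its setwise stabilizer in $P$, and let $T(L)\leq\Stab(L)$ be the group of translations by vectors of $L$. To the variable $X$ we always assign the stabilizer $P_X$ of the point $0$. As $P$ is transitive, $h(X)=\log|\Omega|$. Two observations will be used repeatedly.

\begin{enumerate}
\item[(a)] If a subgroup $K\leq\Stab(L)$ is transitive on $L$, then
\[
\Stab(L)=K\,(\Stab(L)\cap P_X).
\]
\item[(b)] An element of $P_X$ does not change the first $t$ coordinates of a point of $V_t\oplus V_{>t}$. Indeed, it has $f_1=0$, and its other functions $f_s$ vanish at the origin.
\end{enumerate}

\begin{Def}
For $r\geq1$, the Ingleton tree $\tau(r)$ has root $R$ and further inner vertices $C_j,D_j,E_j,F_j,J_j$ for $1\leq j\leq r$. We use the same letters for their variables. The children are given by the table
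\[
\begin{array}{c|cccccc}
\text{vertex}&C_j&D_j&E_j&F_j&J_j&R\\ \hline
\text{children}&X,\,B&X,\,B&C_j,\,D_j&E_j,\,X&J_{j-1},\,F_j&J_r,\,X
\end{array}
\]
where $J_0$ means $B$, and every occurrence of $X$ or $B$ is a separate leaf.
\end{Def}

The tree $\tau(r)$ has $5r+2$ leaves. Figure \ref{figtree} shows the case $r=1$.

\begin{figure}[htbp]
\begin{center}
\begin{tikzpicture}
\node (R) at (4,5) {$R$};
\node (J) at (3,4) {$J_1$} edge (R);
\node (X1) at (5,4) {$X$} edge (R);
\node (B1) at (2,3) {$B$} edge (J);
\node (F) at (4,3) {$F_1$} edge (J);
\node (E) at (3,2) {$E_1$} edge (F);
\node (X2) at (5,2) {$X$} edge (F);
\node (C) at (2,1) {$C_1$} edge (E);
\node (D) at (4,1) {$D_1$} edge (E);
\node (X3) at (1.5,0) {$X$} edge (C);
\node (B2) at (2.5,0) {$B$} edge (C);
\node (X4) at (3.5,0) {$X$} edge (D);
\node (B3) at (4.5,0) {$B$} edge (D);
\end{tikzpicture}
\end{center}
\caption{The tree $\tau(1)$.}\label{figtree}
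\end{figure}

\begin{prop}\label{onetree}
Let $1\leq t<\ell$, let $U\leq V_t$ be a subspace of dimension $2e>0$, and suppose that $\dim V_{>t}\leq re$. Put $P_B=\Stab(U)$. Then subgroups of $P$ can be assigned to the inner vertices of $\tau(r)$ so that
\[
h(X\mid B)+\Delta_{\tau(r)}(h)=\log|V_{\leq t}|.
\]
\end{prop}

\begin{proof}
Write $U=U_1\oplus U_2$ with both summands of dimension $e$. Let $U_0$ be a diagonal subspace of dimension $e$, so that $U_0\cap U_1=U_0\cap U_2=0$. Choose linear maps $\phi_1,\dots,\phi_r:U_0\to V_{>t}$ whose images span $V_{>t}$, and let
\[
L_j=\{u+\phi_j(u):u\in U_0\}.
\]
Extend $\phi_j$ to a function $\psi_j:V_t\to V_{>t}$ by letting it vanish outside $U_0$, and define $\sigma_j\in P$ by $\sigma_j(x)=x+\psi_j(x_t)$. Then $\sigma_j$ fixes $U_1$ and $U_2$ pointwise and maps $U_0$ onto the subspace $L_j$. We put
\begin{align*}
P_{C_j}&=\Stab(U_1),&P_{D_j}&=\Stab(U_2),\\
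P_{E_j}&=\sigma_jT(U)\sigma_j^{-1},&P_{F_j}&=\Stab(L_j),\\
P_{J_j}&=T(U+L_1+\dots+L_j),&P_R&=\Stab(U+V_{>t}).
\end{align*}
We check that the subgroup of each inner vertex is the product of its intersections with the subgroups of its two children.

At $C_j$ we use (a) with the subgroup $T(U_1)\leq P_B$, and at $D_j$ we use $T(U_2)$ in the same way. At $E_j$ we have
\[
P_{E_j}=\bigl(\sigma_jT(U_1)\sigma_j^{-1}\bigr)\bigl(\sigma_jT(U_2)\sigma_j^{-1}\bigr),
\]
and the two factors stabilize $\sigma_j(U_1)=U_1$ and $\sigma_j(U_2)=U_2$ respectively. At $F_j$ we use (a) with the subgroup $\sigma_jT(U_0)\sigma_j^{-1}$ of $P_{E_j}$, which stabilizes $L_j$ and is transitive on it. At $J_j$ we have
\[
P_{J_j}=T(U+L_1+\dots+L_{j-1})\,T(L_j).
\]
Here the second factor lies in $P_{F_j}$. The first equals $P_{J_{j-1}}$ if $j>1$, and it lies in $P_B$ if $j=1$. Finally, $U+L_1+\dots+L_r=U+V_{>t}$, so at $R$ we can use (a) with the subgroup $P_{J_r}$.

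By \eqref{factor}, all the conditional mutual informations in $\Delta_{\tau(r)}(h)$ vanish, and so $\Delta_{\tau(r)}(h)=h(R)$. By (b), $P_R$ contains $P_X$. It is transitive on $U+V_{>t}$, so
\[
h(R)=\log|\Omega|-\log|U+V_{>t}|=\log|V_{\leq t}|-\log|U|.
\]
Since $P_B$ is transitive on $U$, we also have $h(X\mid B)=\log|U|$. Adding these two values finishes the proof.
\end{proof}

\begin{ex}
Take $\ell=2$, $V_1=U=\F_p^2$ and $V_2=\F_p$, with $t=e=r=1$. Then $P$ is the wreath product of a cyclic group of order $p$ by an elementary Abelian group of order $p^2$. For $p=2$ it has order $64$. For the tree of Figure \ref{figtree} we get $\Delta_{\tau(1)}(h)=0$, whereas $I_h(X;B)=3\log p-2\log p>0$. So $P$ violates the inequality \eqref{treeineq} of Abelian groups.
\end{ex}

The triangular group has room for many independent copies of this configuration.

\begin{prop}\label{manytrees}
Let $1\leq t<\ell$. Suppose that $\dim V_t=4e>0$, that $\dim V_{>t}\leq re$, and that $k\leq p^{2e}+1$. Then subgroups of $P$ can be assigned to the variables of $\Lambda_{\tau(r),k}$ other than $X$ so that
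\[
\Lambda_{\tau(r),k}(h)=\log|V_{\leq t}|.
\]
\end{prop}

\begin{proof}
Regard $V_t$ as a plane over the field with $p^{2e}$ elements, and let $U^{(1)},\dots,U^{(k)}$ be distinct lines through the origin. These are $\F_p$-subspaces of dimension $2e$, and any two of them meet only in $0$. We apply Proposition \ref{onetree} to each of them, so that $P_{B_i}=\Stab(U^{(i)})$. It remains to prove that $\Theta(h)=0$. This says that the $P_X$-orbit of the tuple $(U^{(1)},\dots,U^{(k)})$ is the Cartesian product of the $P_X$-orbits of its entries.

Let $g_1,\dots,g_k\in P_X$. By (b), there are functions $\rho_i:U^{(i)}\to V_{>t}$ with $\rho_i(0)=0$ and $g_i(u)=u+\rho_i(u)$ for $u\in U^{(i)}$. Their domains meet only in $0$, so they have a common extension $\rho:V_t\to V_{>t}$. The permutation $x\mapsto x+\rho(x_t)$ belongs to $P_X$ and agrees with $g_i$ on $U^{(i)}$ for every $i$, as required.
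\end{proof}

\begin{theo}[Main Theorem]\label{main}
For every $\ell\geq2$ there is a homogeneous linear inequality in at most $(40\ell)^{3^\ell}$ variables with the following properties.
\begin{enumerate}
\item It holds in every finite group that satisfies a law of length at most $\ell$.
\item For every prime $p$, it fails in a finite $p$-group of derived length at most $\ell$ and of exponent dividing $p^\ell$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $\beta=40\ell$, and let
\[
b_t=\beta^{3^{\ell-1-t}}\quad(1\leq t\leq\ell-1),\qquad b_\ell=1.
\]
We take the inequality \eqref{lawineq} for the trees $\tau_t=\tau(8b_t)$, where $1\leq t\leq\ell-1$. It has the first property by Theorem \ref{law}.

For $t\leq\ell-1$ we have $b_t\geq80$, so $q_t=40b_t+2\leq b_t^2$. Summing the geometric series in the exponents gives
\begin{equation}\label{sizes}
M_t\leq\beta^{3^{\ell-1-t}-1}=\frac{b_t}{\beta},\qquad Q\leq\beta^{3^{\ell-1}-1}.
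\end{equation}
With $k=\ell^2Q$, the number of variables is therefore
\[
1+k(q_1+\dots+q_{\ell-1})\leq1+\ell^2Q^2\leq\beta^{3^\ell}.
\]

Now let $p$ be a prime. For $1\leq t\leq\ell$ put $e_t=kb_1/b_t$, which is an integer not smaller than $k$. Let $V_t$ have dimension $4e_t$ over $\F_p$, and let $P=P(V_1,\dots,V_\ell)$. Write $N=\dim V_\ell$, so that $\dim V_t=N/b_t$. These dimensions at least double at each step. Hence, for $t\leq\ell-1$,
\[
\dim V_{\leq t}\leq\frac{2N}{b_t},\qquad\dim V_{>t}\leq2N=8b_te_t.
\]
Also $k\leq e_t\leq p^{2e_t}$, so Proposition \ref{manytrees} applies for each such $t$, with $e=e_t$ and $r=8b_t$. The forms $\Lambda_t$ share only the variable $X$, whose subgroup is the same each time. We thus obtain a single entropy vector $h$ of $P$ with
\[
h(X)\geq N\log p,\qquad\Lambda_t(h)\leq\frac{2N}{b_t}\log p\quad(1\leq t\leq\ell-1).
\]
By \eqref{sizes},
\[
2\sum_{t=1}^{\ell-1}M_t\Lambda_t(h)\leq\frac{4(\ell-1)}{\beta}\,N\log p<\frac1{10}\,h(X).
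\]
So \eqref{lawineq} fails in $P$.
\end{proof}

\section{General classes of groups and network codes}

A homogeneous linear inequality which holds in all groups of a class $\mathcal C$ holds on the whole cone $\overline\gamma_n(\mathcal C)$. So the Main Theorem separates cones, and neither rescaling nor time-sharing nor passing to a limit can close the gap.

\begin{cor}\label{variety}
Let $\ell\geq2$, and let $\mathcal C$ be a class of finite groups, each satisfying a law of length at most $\ell$. For every prime $p$ and every $n\geq(40\ell)^{3^\ell}$, some $p$-group has an entropy vector outside $\overline\gamma_n(\mathcal C)$. In particular, the finite groups in a variety are sufficient if and only if it is the variety of all groups.
\end{cor}

\begin{proof}
The first statement is Theorem \ref{main}, with the whole group assigned to any unused variables. It shows that the finite groups in a proper variety are not sufficient. The class of all finite groups is sufficient by \cite{Chan-Yeung}.
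\end{proof}

The most familiar cases are the following.

\begin{cor}\label{hierarchy}
Let $\mathcal C$ and $\ell$ be one of the following:
\begin{enumerate}
\item the finite soluble groups of derived length at most $d$, and $\ell=4^d$, where $d\geq1$;
\item the finite nilpotent groups of class at most $c$, and $\ell=4c^2$, where $c\geq1$;
\item the finite groups of exponent at most $m$, and $\ell=m$, where $m\geq2$.
\end{enumerate}
Then $\mathcal C$ is not sufficient. For every prime $p$ and every $n\geq(40\ell)^{3^\ell}$, a $p$-group of derived length at most $\ell$ has an entropy vector outside $\overline\gamma_n(\mathcal C)$.
\end{cor}

\begin{proof}
By Theorem \ref{main} it is enough to find laws of length at most $\ell$. Let $w_1=[a_1,a_2]$, and let $w_{d+1}$ be the commutator of two copies of $w_d$ in disjoint sets of letters. Then $w_d$ has length $4^d$ and is a law in the first case. A group of class less than $2^d$ has derived length at most $d$, so in the second case we use $w_d$ with $c<2^d\leq2c$. In the third case we use a power of a single letter.
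\end{proof}

\begin{remark}\label{pgl}
For $\ell\geq3$, the inequality \eqref{lawineq} also holds in $\mathrm{PSL}_2(r)$ and $\mathrm{PGL}_2(r)$ for all primes $r\geq5$. To see this, let $K$ be the kernel of the action of such a group $G$ on $\Omega=G/G_X$. If $K=1$, then $G$ contains a permutation of order $r$, so $|\Omega|\geq r$ and $|G|<|\Omega|^3$. Otherwise $|G:K|=|\Omega|\leq2$. We apply Proposition \ref{orbits} to $K$ and a uniform point. Since $q_{\ell-1}/k\leq1/\ell^2$, in both cases we get
\[
h(X)\leq\Lambda_{\ell-1}(h)+\frac3{\ell^2}\,h(X),
\]
which implies \eqref{lawineq}. So, for every $p$, some $p$-group has an entropy vector outside the cone generated by all these groups together.
\end{remark}

Our last application is to networks. A network is a finite directed acyclic graph with sources of given rates, edges of given capacities, and receivers which demand certain sources. A code assigns a random variable to every source and every edge, in such a way that the sources are independent and uniform. The message on an edge must be a function of the data available at its tail, and each demanded source must be a function of the data available at its receiver.

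\begin{Def}
A code is a {\bf group code} over $G$ if its variables are the cosets of a uniform element of $G$ with respect to some subgroups. A class $\mathcal C$ {\bf solves the network asymptotically} if there are group codes over groups in $\mathcal C$, with entropies $H_j$, and numbers $c_j>0$, such that
\[
\liminf_j\frac{H_j(\text{source})}{c_j}\geq\text{rate},\qquad
\limsup_j\frac{H_j(\text{edge})}{c_j}\leq\text{capacity}
\]
for all sources and edges. The network is {\bf solvable} if some code has source entropies equal to the rates, and the logarithm of the size of each of its edge alphabets is at most the capacity.
\end{Def}

\begin{cor}\label{network}
For every $\ell\geq2$ there is a solvable network which is not solved asymptotically by the class of all finite groups satisfying a law of length at most $\ell$.
\end{cor}

\begin{proof}
We use a version of the construction of Chan and Grant \cite{Chan-Grant}, and verify what we need. Let $P$ and its subgroups $P_1,\dots,P_n$ give an entropy vector $h$ that violates the inequality of Theorem \ref{main}, and put $a=\log|P|$.

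The network has a source $\omega$ of rate $a$. For each non-empty $S\subseteq\mathcal N$, two edges $Y_S$ and $Z_S$ of capacities $h(S)$ and $a-h(S)$ leave this source. We write $Y_i$ and $Z_i$ when $S=\{i\}$. For each $S$ there is a receiver which sees $Z_S$ and all $Y_i$ with $i\in S$, and demands $\omega$. For each pair $(i,S)$ with $i\in S$ we add the following:
\begin{itemize}
\item a new source $\xi$ of rate $h(i)$;
\item an edge $E$ of capacity $h(i)$, leaving a node which sees $\xi$ and $Y_i$;
\item a receiver which sees $E$ and $Y_S$, and demands $\xi$;
\item a receiver which sees $E$, $\xi$ and $Z_i$, and demands $\omega$.
\end{itemize}
Each message is forwarded to the nodes that see it along further edges of capacity $a$.

This network is solvable. Let $\omega$ be uniform in $P$, let $Y_S=\omega P_S$, and let $Z_S$ be the position of $\omega$ in a fixed numbering of this coset. Identify the cosets of $P_i$ with the integers modulo $|P:P_i|$, let $\xi$ be a uniform residue, and let $E=\xi+Y_i$. Then every receiver can decode.

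Suppose now that the given class solves the network asymptotically. Consider the entropy vectors of the sources and the named edges, divided by $c_j$. They are bounded, since each source is a function of the named edges. So a subsequence converges to a vector $f$. This vector satisfies the Shannon inequalities and the independence, decoding, rate and capacity constraints of the network. The first family of receivers gives
\[
f(Y_i:i\in S)\geq f(\omega)-f(Z_S)\geq h(S).
\]

Fix $i\in S$, with its source $\xi$ and edge $E$. As $\xi$ is determined by $E$ and $Y_S$, and $Y_S$ by $\omega$, we have
\[
f(E\mid\omega)\geq f(\xi\mid\omega)=f(\xi)\geq h(i)\geq f(E),
\]
so $I_f(E;\omega)=0$. The last receiver gives
\[
a\leq f(\omega\mid\xi)\leq f(E\mid\xi)+a-h(i).
\]
Hence $f(E\mid\xi)\geq h(i)\geq f(Y_i\mid\xi)=f(Y_i,E\mid\xi)$, and so $f(Y_i\mid E,\xi)=0$. It follows that $f(Y_i\mid E,Y_S)=0$, and therefore
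\[
f(Y_i\mid Y_S)=I_f(Y_i;E\mid Y_S)\leq I_f(\omega;E)=0.
\]
This holds for all $i\in S$, so $f(Y_i:i\in S)\leq f(Y_S)\leq h(S)$.

Thus the restriction of $f$ to $Y_1,\dots,Y_n$ is $h$. But this restriction is a limit of rescaled entropy vectors of groups with a law of length at most $\ell$, so it satisfies the inequality of Theorem \ref{main}. This is a contradiction.
\end{proof}

\section{Conclusion}

The Ingleton inequality shows that the commutative law restricts the entropy vectors of a group. We have shown that every group law imposes a linear restriction, on a number of variables depending on its length, and that $p$-groups violate this restriction for every prime $p$. So the equality between the Abelian entropy vectors and those of $p$-groups of class less than $p$, found in \cite{Paajanen}, is followed by infinitely many strict increases as the class, the derived length or the exponent grows. By Remark \ref{pgl}, $p$-groups also give vectors which the groups $\mathrm{PGL}_2(r)$, for primes $r\geq5$, cannot approximate.

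Two questions remain. The first is whether all $p$-groups together, or all soluble groups together, are sufficient. Neither class satisfies a common law, so our theorem does not decide this. It does show that a positive answer would need groups of unbounded derived length and unbounded exponent. The second is how many variables are really needed. Our bound is doubly exponential in the length of the law, and we do not know whether a fixed number, perhaps even four, would serve for all laws.

\end{document}
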